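# The Price of Imperfect Feedback for AoI Minimization with Bernoulli Arrivals under a Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much age of information (AoI) is lost when acknowledgments are noisy, delayed or absent. We consider a single link with Bernoulli packet arrivals of rate $\lambda$, independent erasures of probability $\varepsilon$, and a limit on the long-term average transmission cost. For every arrival rate and every cost limit, the minimum average AoI without feedback is at most $1+\varepsilon$ times the minimum with perfect feedback. For an arbitrary memoryless feedback channel with a fixed delay of $D$ slots, the factor becomes $1+\mu/(1-\varepsilon)$, where $\mu$ is the minimum mean-square error in estimating a transmission outcome from its feedback. This second bound has an additive term of at most $(\varepsilon+3D)/(1-\varepsilon)$ slots. Both factors are the best possible for every $\lambda$ and $\varepsilon$. They are obtained from a single threshold on the expected age gain, with randomization between two nearby thresholds to meet the cost limit.

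## I. Introduction

Monitoring and control systems need recent data, and the age of information (AoI) [1] measures how old the receiver's data are. Since transmissions consume energy and spectrum, a basic problem is to minimize the average AoI under a limit on the transmission rate. For generate-at-will packets and an erasure channel, a threshold policy is optimal [2]. Random arrivals over a reliable channel were treated in [4].

Ji and Xu [3] combined Bernoulli arrivals with erasures. They proposed to transmit when the difference between the receiver's age and the transmitter's age, also called the age gain [5], reaches a single threshold. Their policy needs instantaneous error-free feedback, and they closed by raising the case in which feedback is delayed or absent.

The loss caused by missing feedback is best understood for generate-at-will packets. In an energy harvesting model with erasure probability $\varepsilon$, the optimal ages found in [6] without and with feedback have ratio $1+\varepsilon$. A finite-horizon comparison was made in [7], and the corresponding slotted lower bound without feedback was proved in [8].

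For random arrivals, policies driven by an estimate of the receiver's age were developed in [8]–[10]. The guarantee in [8] is the AoI of a stationary randomized policy plus a tunable constant. In broadcast networks, that randomized policy is within a factor 4 of optimal [11]. On a single link with a small budget, its AoI approaches twice the optimum however reliable the channel is. A factor 4 under arbitrary feedback delay was recently proved in [12] for a related model with controlled sampling. To our knowledge, no sharp comparison with the perfect-feedback optimum has been given for Bernoulli arrivals.

In this paper, we give that comparison for the model of [3]. Without feedback, the worst-case ratio over all budgets is exactly $1+\varepsilon$, for every arrival rate. For any memoryless feedback channel, the sharp factor depends on the channel only through one mean-square error, while a fixed delay contributes only an additive term. The assumption on the arrivals matters, since the factor $1+\varepsilon$ fails for periodic arrivals.

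The policy is that of [3] with the age gain replaced by its conditional mean, an idea already present in [8]–[10], [12]. The new ingredients are a closed-form lower bound on the whole perfect-feedback tradeoff and a potential function that compares the policy with this bound without computing its stationary distribution.

## II. System Model

Time is slotted. A packet arrives at the beginning of each slot independently with probability $\lambda\in(0,1]$, and it stays in a unit-size buffer until the next arrival replaces it. In slot $i$, the transmitter either sends the buffered packet ($a_i=1$) or stays silent ($a_i=0$). A transmission is erased with probability $\varepsilon\in(0,1)$. Otherwise it is received at the end of the slot. We write

$$
p=1-\varepsilon,\quad q=1-\lambda,\quad s=\frac{\varepsilon}{p},\quad \ell=\frac q\lambda,\quad \Lambda=\frac1\lambda+s,\quad S=\frac{\varepsilon q}{1-\varepsilon q}.
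$$

### A. Data Freshness and Transmission Cost

Let $G(i)$ be the latest arrival slot up to slot $i$. Let $U(i)$ be the arrival slot of the freshest packet received by the end of slot $i$, with $G(0)=U(0)=0$. The transmitter age, the receiver age and the age gain are

$$
\Delta_t(i)=i-G(i),\qquad \Delta_r(i)=i-U(i)+1,\qquad d_i=G(i)-U(i-1).
$$

The average AoI and the average transmission cost of a policy are

$$
\bar\Delta_r=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb E\Delta_r(i),\qquad
\eta=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb E a_i .
$$

Every transmission is charged, including one that repeats a packet already received.

### B. Feedback Channel

Each transmission produces a feedback symbol, whose law depends only on whether the packet was erased. The pairs (erasure indicator, symbol) are i.i.d. across slots and independent of the arrivals. The symbol from slot $i$ can be used from slot $i+D+1$ onward, where $D\ge0$ is a fixed integer. A policy may use the arrivals so far, the symbols available so far, and independent randomization. All statistics are known.

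Let $R=\Pr(\text{erasure}\mid\text{symbol})$, so that $\mathbb ER=\varepsilon$. Define

$$
\mu=\mathbb E[R(1-R)],\qquad \rho=\mathbb ER^2,\qquad \gamma=1+\frac\mu p=\frac{1-\rho}{p}. \tag{1}
$$

Thus $\mu$ is the minimum mean-square error in estimating the erasure indicator, and $1\le\gamma\le1+\varepsilon$. *Perfect feedback* means $R\in\{0,1\}$ and $D=0$, which gives $\gamma=1$. *No feedback* means $R\equiv\varepsilon$, which gives $\gamma=1+\varepsilon$.

## III. Problem Formulation and Analysis

For $\eta_{\max}\in(0,1]$, consider the problem

$$
\inf\ \bar\Delta_r\qquad\text{s.t.}\quad \eta\le\eta_{\max}.
$$

Denote its value by $\Delta^*_{\rm perf}$ with perfect feedback, by $\Delta^*_{\rm none}$ with no feedback, and by $\Delta^*_{\rm imp}$ with a given feedback channel and delay. A transmitter can degrade or ignore its feedback, so $\Delta^*_{\rm perf}\le\Delta^*_{\rm imp}\le\Delta^*_{\rm none}$.

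### A. Main Result

**Theorem 1.** *In the model of Section II, the following hold for all $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$.*

*(a) For every $\eta_{\max}\in(0,1]$,*
$$\Delta^*_{\rm none}\le(1+\varepsilon)\,\Delta^*_{\rm perf}.$$

*(b) For every $\eta_{\max}\in(0,1]$, every memoryless feedback channel and every fixed delay $D$,*
$$\Delta^*_{\rm imp}\le\gamma\,\Delta^*_{\rm perf}+S+\frac{3D}{1-\varepsilon}.$$

*(c) As $\eta_{\max}\to0$, we have $\Delta^*_{\rm perf}\to\infty$ and $\Delta^*_{\rm imp}/\Delta^*_{\rm perf}\to\gamma$. Hence neither factor can be reduced, and*
$$\sup_{\eta_{\max}}\ \Delta^*_{\rm none}/\Delta^*_{\rm perf}=1+\varepsilon.$$

The term $S$ is at most $\varepsilon/(1-\varepsilon)$. It is less than one slot when $\varepsilon\le1/2$, and it vanishes when $\lambda=1$. The proof of Theorem 1 is completed in Section IV-D.

### B. Expected Age Gain

Suppose that $D=0$, which includes the case of no feedback. Let $R_i$ be the value that $R$ takes if slot $i$ is used. Let $m_i$ be the conditional mean of $d_i$ given the transmitter's information when it chooses $a_i$. The outcome and the symbol of slot $i$ are independent of the past, so

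$$
m_{i+1}=m_i^++G(i+1)-G(i),\qquad
m_i^+=\begin{cases}R_im_i,&a_i=1,\\ m_i,&a_i=0,\end{cases} \tag{2}
$$

with $m_0^+=0$. The conditional mean of $\Delta_r(i)$ at the end of slot $i$ is $h_i=\Delta_t(i)+1+m_i^+$. By (2), we also have $h_{i-1}=\Delta_t(i)+m_i$.

The next lemma adapts the familiar squared-age identity (see, e.g., [13]) to these conditional means.

**Lemma 1.** *Let $D=0$. Let $T$ be a constant, or a function of the arrival sequence with all moments finite. Every policy satisfies*

$$
p\,\mathbb E\sum_{i=1}^Ta_im_i=\mathbb ET+1-\mathbb Eh_T, \tag{3}
$$

$$
\mathbb E\sum_{i=1}^Th_i=\frac{\mathbb ET}2+p\,\mathbb E\sum_{i=1}^Ta_i\Big(\frac\gamma2m_i^2+m_i\Delta_t(i)\Big)+\frac{\mathbb Eh_T^2-1}2. \tag{4}
$$

*Proof.* Condition on the entire arrival sequence and on the history up to the choice of $a_i$. The conditional mean of $h_i-h_{i-1}$ is $1-pa_im_i$. The conditional mean of $(h_i-1)^2-h_{i-1}^2$ is
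$$-a_i\big(2pm_i\Delta_t(i)+(1-\rho)m_i^2\big).$$
Sum over $i$, and use $h_0=1$ and $1-\rho=\gamma p$. ∎

### C. Lower Bounds on the AoI

In the next two proofs we may assume $\bar\Delta_r<\infty$. There is then a sequence of horizons $T\to\infty$ along which $\mathbb E\Delta_r(T)$ is bounded.

**Lemma 2.** *For every feedback channel and delay,*
$$\Delta^*_{\rm imp}\ge\frac{\gamma}{2p\eta_{\max}}+\frac12.$$

*Proof.* Removing the delay enlarges the set of policies, so let $D=0$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E\sum a_im_i^2\Big)\Big(\mathbb E\sum a_i\Big)\ge\Big(\mathbb E\sum a_im_i\Big)^2.$$
Substitute this and (3) into (4), drop the nonnegative terms involving $\Delta_t(i)$ and $h_T^2-1$, and let $T\to\infty$ along the above sequence. ∎

For $\lambda=1$ and no feedback, Lemma 2 is [8, Theorem 2]. The lemma ignores the arrival rate, so a comparison at all budgets needs a stronger bound. Let $\{t\}$ denote the fractional part of $t$, and define

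$$
\omega(t)=\frac{\{t\}(1-\{t\})}2,\qquad C(\theta)=\theta\Lambda+\frac{\theta(\theta-1)}2+\omega(\theta),
$$

$$
B(\eta)=\max_{\theta\ge0}\big[\theta+\Lambda-p\eta\,C(\theta)\big],\qquad \eta>0. \tag{5}
$$

The function $C$ is linear between consecutive integers, so the maximum is attained at an integer. Since $C(\theta)\ge\theta\Lambda$ and $C(\theta)\ge\theta^2/2$,

$$
B(\eta)=\Lambda\ \text{ for }\eta\ge\frac1{p\Lambda},\qquad B(\eta)\le\Lambda+\frac1{2p\eta}\ \text{ for all }\eta>0. \tag{6}
$$

**Lemma 3.** $\Delta^*_{\rm perf}\ge B(\eta_{\max})$.

*Proof.* Fix an integer $\delta\ge0$, and put $v_k=\Lambda+(\delta-k)^+$. This sequence is nonincreasing, and $\sum_{k=1}^\delta v_k=C(\delta)$. Define

$$
\Phi(h,z)=\sum_{k=1}^{h-1}v_k-\ell(z-\delta)^+,\qquad \Phi_i=\Phi\big(\Delta_r(i),\,G(i)-U(i)\big).
$$

Let $(h,z)$ be the argument of $\Phi_{i-1}$. The gain $d=d_i$ equals $h$ with probability $\lambda$ and $z$ with probability $q$. The argument of $\Phi_i$ is $(h+1-d,0)$ after a delivery and $(h+1,d)$ otherwise. A delivery therefore lowers $\Phi_i$ by

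$$
\sum_{k=h+1-d}^{h}v_k-\ell(d-\delta)^+\ \le\ \sum_{k=1}^{d}v_k-\ell(d-\delta)^+\ \le\ C(\delta)+\frac{(d-\delta)^+}{p},
$$

where we used $\Lambda-\ell=1/p$. A delivery has probability $pa_i$, and $\ell+1=1/\lambda$. Hence, conditionally on the history before slot $i$,

$$
\begin{aligned}
\mathbb E\big[\Phi_i-\Phi_{i-1}+pC(\delta)a_i\big]
&\ge v_h+\ell(z-\delta)^+-\tfrac1\lambda\,\mathbb E(d-\delta)^+\\
&=v_h-(h-\delta)^+\\
&=\delta+\Lambda-h.
\end{aligned}
$$

Sum over $i\le T$, and use $\Phi_0=0$ and $\Phi_T\le(\Lambda+\delta)\Delta_r(T)$. Letting $T\to\infty$ along the above sequence gives $\bar\Delta_r+pC(\delta)\eta\ge\delta+\Lambda$. ∎

## IV. Single Threshold Policy on the Expected Age Gain

We assume $D=0$ until Section IV-D.

### A. The Policy and Its Guarantee

**Definition 1 (Expected-gain threshold policy).** Given a real threshold $\theta\ge0$, the transmitter updates $m_i$ by (2) and sets $a_i=1$ if and only if $m_i\ge\theta$.

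With perfect feedback and a positive integer threshold, this is the policy of [3]. Without feedback, the transmitter keeps a counter. It adds the inter-arrival time to the counter at each arrival, and multiplies the counter by $\varepsilon$ after each transmission.

Write $\bar\Delta_r(\theta)$ and $\eta(\theta)$ for the AoI and the cost of this policy. Put $\hat S=0$ if there is no feedback, and $\hat S=S$ otherwise.

**Theorem 2.** *Let $D=0$. For every $\theta\ge0$, the cost $\eta(\theta)$ exists as a limit, and*

$$
\bar\Delta_r(\theta)\le\gamma\big[\theta+\Lambda-p\eta(\theta)C(\theta)\big]+\hat S. \tag{7}
$$

The bracket is one of the lines in (5). Thus, without feedback, *every* threshold is within a factor $1+\varepsilon$ of the best perfect-feedback policy of the same cost.

### B. Performance Analysis

We prove Theorem 2 through three lemmas. The first controls the fractional part of the expected gain.

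**Lemma 4.** *The function $\omega$ is even and subadditive. Moreover, for $T$ as in Lemma 1,*

$$
\mathbb E\sum_{i=1}^Ta_i\,\omega(m_i)\le\frac{1-1/\gamma}2\ \mathbb E\sum_{i=1}^Ta_im_i. \tag{8}
$$

*Proof.* Clearly $\omega$ is even and has period one. For $u,v\in[0,1]$ with $u+v\le1$, we have $\omega(u)+\omega(v)-\omega(u+v)=uv\ge0$. If $u+v>1$, apply this to $1-u$ and $1-v$. This proves subadditivity.

Let $g(t)=t(t-1)/2+\omega(t)$. On $[k,k+1]$, for an integer $k\ge0$, we have $g(t)=kt-k(k+1)/2$. There the derivative of $g(t)/t^2$ is $k(k+1-t)/t^3\ge0$. Hence $g(rm)\le r^2g(m)$ for $r\in[0,1]$ and $m\ge0$, which is equivalent to

$$
\omega(rm)\le r^2\omega(m)+\tfrac12r(1-r)m.
$$

Since $m_{i+1}-m_i^+$ is an integer, the conditional mean of $\omega(m_{i+1})-\omega(m_i)$ is at most
$$a_i\big[-(1-\rho)\omega(m_i)+\mu m_i/2\big].$$
Sum over $i$, and use $\omega(m_1)=0$, $\omega\ge0$ and $\mu/(1-\rho)=1-1/\gamma$. ∎

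Call the slots from one arrival up to, but excluding, the next arrival a *cycle*. For $m\ge0$, define

$$
x(m)=(m-\theta)^+,\qquad f(m)=\sum_{k\ge0}(m-\theta-k)^+=\frac{x(m)(x(m)+1)}2+\omega(x(m)).
$$

Assign to slot $i$ the charge

$$
c_i=a_i\Big[f(m_i)-\Lambda x(m_i)+\frac{m_i}{\gamma}\big(\Delta_t(i)-\hat S\big)\Big]. \tag{9}
$$

The second lemma, which is the main step, shows that these charges telescope over cycles.

**Lemma 5.** *There is a function $\Psi$ with $|\Psi(m)|=O(1+m^2)$ for which the following holds. If a cycle starts with expected gain $M$ and the next cycle starts with expected gain $M'$, then, conditionally on the history at the start of the cycle,*

$$
\mathbb E\sum_{i\in\text{cycle}}c_i\le\Psi(M)-\mathbb E\Psi(M').
$$

*Proof.* **Step 1: The expected charge of a cycle.** The cycle length $J$ satisfies $\Pr(J>n)=q^n$. Number the values of $R$ from the start of the cycle as $R_1,R_2,\dots$. They are independent of $J$. Put $\Pi_0=1$ and $\Pi_n=R_1\cdots R_n$, and let

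$$
N=\inf\{n\ge0:\Pi_nM<\theta\},\qquad z_j=\Pi_{\min(j,N)}M.
$$

The policy transmits at the offsets $n<\min(J,N)$. At such an offset, the expected gain is $\Pi_nM$ and $\Delta_t=n$. The sequence $z_j$ is nonincreasing, and $M'=z_J+J$.

Introduce the commuting positive operators

$$
P\varphi(m)=\mathbb E\varphi(Rm),\qquad Q\varphi(m)=\mathbb E[R\varphi(Rm)],\qquad A=\sum_{n\ge0}q^nP^n.
$$

Let $\mathcal K$ be the cone of functions $\varphi\ge0$ that satisfy $\varphi(rm)\le r\varphi(m)$ for all $r\in[0,1]$. Both $P$ and $Q$ preserve $\mathcal K$, and

$$
Q\varphi\le P\varphi\le\varepsilon\varphi,\qquad Q\varphi\le\rho\varphi\qquad(\varphi\in\mathcal K). \tag{10}
$$

The functions $x$ and $w(m)=m\mathbf 1\{m\ge\theta\}$ belong to $\mathcal K$. By (10), the following series converge and also belong to $\mathcal K$:

$$
X=Ax,\qquad Y=\sum_{n\ge0}Q^nx,\qquad H=AY,\qquad W=\sum_{n\ge0}nq^nP^nw.
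$$

The functions $f$, $x$ and $w$ vanish below $\theta$. Hence the expected charge of the cycle is the value at $M$ of

$$
Af-\Lambda X+\frac1\gamma\big(W-\hat S\,Aw\big). \tag{11}
$$

**Step 2: A convex potential.** For $t\ge0$ and real $y$, let $\phi_t(y)=t\sum_{k\ge0}(y-kt)^+$, with $\phi_0=0$. This function is convex in $y$, vanishes for $y\le0$, and is at most $y^2/2+ty$ for $y\ge0$. It also satisfies

$$
\phi_t(y)-\phi_t(y-t)=ty^+,\qquad \phi_{t'}(y)-\phi_t(y)\le(t'-t)y^+\quad(0<t\le t'). \tag{12}
$$

The identity follows by telescoping. For the inequality, let $y>0$. The map $t\mapsto\phi_t(y)$ is continuous and piecewise smooth on $t>0$. With $k=\lfloor y/t\rfloor$, its derivative is $(k+1)(y-kt)$, which is at most $y$ because $y\le(k+1)t$.

Define

$$
F(m)=\mathbb E\sum_{n\ge0}\phi_{\Pi_n}(\Pi_nm-\theta).
$$

Then $F$ is convex, vanishes on $[0,\theta]$, and is at most $(m^2/2+m)/(1-\rho)$. The identity in (12) gives

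$$
F(m)-F(m-1)=Y(m)\qquad(m\ge1). \tag{13}
$$

Next, $PF(m)=\mathbb E\sum_{n\ge1}\phi_{R_2\cdots R_n}(\Pi_nm-\theta)$. Compare this with $F(m)$ term by term. The term $n=0$ of $F$ is $f$, and terms with $\Pi_n=0$ vanish in both sums. The inequality in (12) gives

$$
F(m)-PF(m)\ge f(m)-\sum_{n\ge1}\mathbb E\big[(1-R_1)R_2\cdots R_n\,x(\Pi_nm)\big]=f(m)-(P-Q)Y(m).
$$

Apply $A$ to both sides. We have $A(F-PF)(M)=F(M)-\mathbb EF(\Pi_JM)$. Also $F(\Pi_JM)=F(z_J)$, since the two arguments differ only when both are below $\theta$. Therefore

$$
Af(M)\le F(M)-\mathbb EF(z_J)+(P-Q)H(M). \tag{14}
$$

**Step 3: The effect of the next arrival.** Fix $R_1,R_2,\dots$, and put $\psi(j)=F(z_j+j)-F(z_j)$, so that $\psi(0)=0$. Because $z_{j-1}\ge z_j$ and $F$ is convex,
$$\psi(j-1)\ge F(z_j+j-1)-F(z_j).$$
By (13), it follows that $\psi(j)-\psi(j-1)\le Y(z_j+j)$. The geometric law satisfies $\Pr(J\ge j)=\Pr(J=j)/\lambda$. Thus

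$$
\mathbb E\psi(J)=\sum_{j\ge1}\Pr(J\ge j)\big(\psi(j)-\psi(j-1)\big)\le\frac1\lambda\mathbb EY(z_J+J).
$$

Averaging over $R_1,R_2,\dots$ gives $\mathbb E[F(M')-F(z_J)]\le\mathbb EY(M')/\lambda$.

Set $\Psi=F-Y/\lambda$. Combining the last inequality with (11) and (14), it remains to prove

$$
I:=\Lambda X-\frac Y\lambda-(P-Q)H\ \ge\ \frac1\gamma\big(W-\hat S\,Aw\big). \tag{15}
$$

**Step 4: Proof of (15).** We have $X=(1-Q)H$, $Y=(1-qP)H$ and $\Lambda=\ell+1+s$. Substitution gives

$$
I=sX-PH+\ell(P-Q)H.
$$

By (10),

$$
sX\ge s(1-\rho)H=\gamma\varepsilon H\ge\gamma PH. \tag{16}
$$

In particular, $I\ge0$.

Suppose first that $\hat S=S$. The terms $t_n=q^nP^nw$ satisfy $t_{n+1}\le\varepsilon q\,t_n$, so
$$W=\sum_{n\ge0}\sum_{j>n}t_j\le S\sum_{n\ge0}t_n=S\,Aw.$$
The right side of (15) is then nonpositive, and (15) holds.

Now suppose that there is no feedback, so that $\hat S=0$, $Q=\varepsilon P$ and $\gamma=1+\varepsilon$. If $\varepsilon m\ge\theta$, then $w(\varepsilon m)=s\,(x(m)-x(\varepsilon m))$. Otherwise $w(\varepsilon m)=0$. Hence $Pw\le s(x-Px)$, and summation by parts gives

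$$
W\le s\sum_{n\ge0}\big((n+1)q^{n+1}-nq^n\big)P^nx\le sqX.
$$

Using (16), we obtain

$$
\begin{aligned}
I-\frac W\gamma&\ge\Big(1-\frac q\gamma\Big)sX-PH+\ell p\,PH\\
&\ge(\gamma-q-1+\ell p)\,PH=\Big(\lambda+\frac p\lambda-2p\Big)PH.
\end{aligned}
$$

This is nonnegative, since $\lambda+p/\lambda\ge2\sqrt p\ge2p$. ∎

The expected gain need not return to any fixed value. The third lemma therefore establishes convergence of the cost without a renewal argument.

**Lemma 6.** *Let $N_T=\mathbb E\sum_{i=1}^Ta_i$ under the threshold policy. Then $N_T/T$ converges.*

*Proof.* After slot $T$, compare the running system with a copy restarted from the initial state, that is, with zero gain and $G(T)=T$. Give both copies the same future arrivals. Let the $k$th subsequent transmission of either copy use the $k$th entry $R^{(k)}$ of one i.i.d. list.

Let $(n,m)$ and $(n',m')$ be the number of transmissions since slot $T$ and the expected gain, for the restarted and the running copy respectively. We claim that at all times

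$$
n\le n',\qquad m\,R^{(n+1)}\cdots R^{(n')}\le m'.
$$

This holds initially. An arrival preserves it, because the arrival adds at least as much to $m'$ as to $m$. If $n<n'$, transmissions by either copy or by both preserve it. If $n=n'$, then $m\le m'$, so the restarted copy transmits only if the running copy does, and the relation is again preserved.

It follows that $N_{T+T'}\ge N_T+N_{T'}$. Since $N_T\le T$, Fekete's lemma gives convergence. ∎

*Proof of Theorem 2.* Under the policy, $m_i^+\le R_im_i+\theta$. Hence
$$h_i\le R_ih_{i-1}+\Delta_t(i)+1+\theta.$$
Here $R_i$ is independent of $h_{i-1}$, $\mathbb ER_i^2=\rho<1$, and $\Delta_t(i)$ has a geometric tail. Minkowski's inequality gives $\sup_i\mathbb Eh_i^2<\infty$.

Fix $T$, and let $T'+1$ be the first arrival slot after $T$. Then $T'-T$ has a geometric tail and $h_{T'}\le h_T+T'-T$. Thus $\mathbb Eh_{T'}^2=O(1)$ as $T\to\infty$. Apply (4) at $T'$, and use (3) to eliminate $\mathbb ET'$:

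$$
\begin{aligned}
&\mathbb E\sum_{i=1}^{T'}\big[h_i+\gamma pC(\theta)a_i-\gamma(\theta+\Lambda)-\hat S\big]\\
&\qquad=\gamma p\,\mathbb E\sum_{i=1}^{T'}a_i\Big[b(m_i)+\frac{m_i}\gamma\big(\Delta_t(i)-\hat S\big)\Big]+O(1),
\end{aligned} \tag{17}
$$

where $b(m)=m^2/2+\big(1/(2\gamma)-\theta-\Lambda\big)m+C(\theta)$. For $m\ge\theta$ and $x=m-\theta$, expansion gives

$$
b(m)=\frac{x(x+1)}2-\Lambda x+\omega(\theta)-\frac{1-1/\gamma}2\,m.
$$

By Lemma 4, $\omega(\theta)\le\omega(x)+\omega(m)$. Together with (8), this bounds the right side of (17) by $\gamma p\,\mathbb E\sum_{i\le T'}c_i+O(1)$.

Before the first arrival, $m_i=0$ and $c_i=0$. The remaining slots up to $T'$ form exactly the cycles that start by slot $T$. Whether a cycle is among them is known when it starts, so Lemma 5 can be summed over these cycles. The sum telescopes to $\mathbb E\Psi(\tau)-\mathbb E\Psi(h_{T'})=O(1)$, where $\tau$ is the first arrival slot.

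Finally, $h_i$ and $a_i$ are nonnegative, and $\mathbb ET'=T+O(1)$. Therefore

$$
\sum_{i=1}^T\mathbb E\Delta_r(i)+\gamma pC(\theta)N_T\le\big(\gamma(\theta+\Lambda)+\hat S\big)T+O(1).
$$

Divide by $T$ and apply Lemma 6. ∎

### C. Selection of the Threshold

We have $\eta(0)=1$, and (3) gives $\eta(\theta)\le1/(p\theta)$. Hence
$$\theta^*=\sup\{\theta\ge0:\eta(\theta)\ge\eta_{\max}\}$$
is finite. There are thresholds $\theta_1\le\theta^*<\theta_2$, arbitrarily close to $\theta^*$, with $\eta(\theta_1)\ge\eta_{\max}>\eta(\theta_2)$.

As in [2], [3], we randomize between two thresholds. Draw $\theta_1$ or $\theta_2$ once at time zero, with probabilities that make the cost equal to $\eta_{\max}$. Average (7) over this draw, and let $\theta_1,\theta_2\to\theta^*$. Since $C$ is continuous, (5) gives

$$
\Delta^*_{\rm imp}\le\gamma B(\eta_{\max})+\hat S\qquad(D=0). \tag{18}
$$

In particular, $B(\eta_{\max})\le\Delta^*_{\rm perf}\le B(\eta_{\max})+S$.

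### D. Delayed Feedback and Proof of Theorem 1

Part (a), and part (b) for $D=0$, follow from (18) and Lemma 3.

For $D\ge1$, group the slots into frames of $L=D+1$ slots, and transmit only in the last slot of a frame. Each symbol is then available before the next decision. With frames as time units, this is a system without delay whose arrival probability is $\tilde\lambda=1-q^L$. We mark its quantities with a tilde, and note that $\tilde S\le S$.

Give the frame system the budget $\min(1,L\eta_{\max})$, which respects the original constraint. By (6) and $p\tilde\Lambda\ge1$, the value of $\tilde B$ at this budget equals $\tilde B(L\eta_{\max})$.

For $jL\le i<(j+1)L$, we have $U(i)\ge(\tilde U(j)-1)L+1$, and so $\Delta_r(i)\le L\tilde\Delta_r(j)+i-jL$. Applying (18) to the frame system gives

$$
\Delta^*_{\rm imp}\le\gamma L\tilde B(L\eta_{\max})+LS+\frac D2. \tag{19}
$$

We next compare $\tilde B$ with $B$. Let $J$ be an inter-arrival time. Then $L/\tilde\lambda-1/\lambda$ is the mean of $L\lceil J/L\rceil-J$. This variable takes the values $0,\dots,D$ with nondecreasing probabilities, so its mean lies in $[D/2,D]$. Consequently,

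$$
\xi:=L\tilde\Lambda-\Lambda=\frac L{\tilde\lambda}-\frac1\lambda+Ds\ \in\ \Big[\frac D2,\frac Dp\Big].
$$

For every integer $\delta\ge0$,
$$L^2\tilde C(\delta)=C(L\delta)+L\delta\,(\xi-D/2)\ge C(L\delta).$$
By (5), it follows that $L\tilde B(L\eta_{\max})\le B(\eta_{\max})+D/p$. Substitute this into (19), and use $\gamma/p+S+1/2\le3/p$ and Lemma 3. This proves part (b).

For part (c), apply Lemma 2, (18) and (6) with perfect feedback. They give $\Delta^*_{\rm perf}=1/(2p\eta_{\max})+O(1)$ as $\eta_{\max}\to0$. Lemma 2 and part (b) then give $\Delta^*_{\rm imp}=\gamma/(2p\eta_{\max})+O(1)$. The statement about the supremum follows by taking $\gamma=1+\varepsilon$ and using part (a). ∎

## V. Numerical Results

All values in this section are evaluations of closed-form expressions. Table I lists the factor $\gamma$ for common feedback mechanisms with failure probability $\sigma$. When feedback can be lost, explicit negative acknowledgments give a noticeably smaller factor.

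**Table I. The factor $\gamma$ for several feedback mechanisms.**

| Feedback | $\gamma$ | Value at $\varepsilon=\sigma=0.2$ |
|---|---|---|
| ACK/NACK, lost with probability $\sigma$ | $1+\sigma\varepsilon$ | 1.040 |
| ACK only, lost with probability $\sigma$ | $1+\sigma\varepsilon/(\varepsilon+p\sigma)$ | 1.111 |
| None | $1+\varepsilon$ | 1.200 |

Table II uses the parameters $\lambda=0.5$ and $\varepsilon=0.2$ of [3]. Its last column is $\ell+1/(p\eta_{\max})$, the single-link guarantee of [8] with its additional positive constant omitted.

**Table II. Bounds on the minimum average AoI.**

| $\eta_{\max}$ | Lower bound of [3] | Lower bound $B$ | Guarantee $(1+\varepsilon)B$ without feedback | Earlier guarantee without feedback |
|---|---|---|---|---|
| 0.05 | 13.00 | 13.06 | 15.67 | 26.00 |
| 0.1 | 6.75 | 6.87 | 8.24 | 13.50 |
| 0.2 | 3.63 | 3.85 | 4.62 | 7.25 |
| 0.4 | 2.06 | 2.53 | 3.04 | 4.13 |

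Finally, we show that Theorem 1(a) does not extend to all arrival processes. Let a packet arrive every $K\ge2$ slots, with $\varepsilon=1/2$ and $\eta_{\max}=2/K$. With perfect feedback, repeating each packet until it is delivered or replaced is feasible and has average AoI $(K+1)/2+1$.

Without feedback, let $n_k$ be the number of transmissions in the $k$th period. In every slot $i$ of that period,

$$
\mathbb E\Delta_r(i)\ge\Delta_t(i)+1+K\sum_{j=1}^k\mathbb E\,2^{-(n_{k-j+1}+\dots+n_k)}.
$$

The long-run average of $\mathbb En_k$ is at most 2. By Jensen's inequality,
$$\bar\Delta_r\ge\frac{K+1}2+K\sum_{j\ge1}4^{-j}=\frac{K+1}2+\frac K3.$$
The resulting lower bound on the ratio tends to $5/3$ as $K\to\infty$, which exceeds $1+\varepsilon=3/2$.

## VI. Conclusion

This paper compared imperfect and perfect feedback on a resource-constrained erasure link with Bernoulli arrivals. Removing the feedback multiplies the optimal AoI by at most $1+\varepsilon$. A memoryless feedback channel with a fixed delay multiplies it by at most $1+\mu/(1-\varepsilon)$, up to an additive term that does not depend on the budget. Both factors are sharp for every arrival rate, and threshold policies on the expected age gain suffice to obtain them.

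We do not know whether the term $S$ in Theorem 1(b) can be removed for every feedback channel. We also leave open the sharp factors for several Bernoulli sources that share one transmission per slot.
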